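# On Error Lower Bounds of the Elastic Net and All Polynomial-Size Second-Order Cone Penalties when $p\gg n$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The error bounds of the Lasso and the Elastic Net depend on the restricted eigenvalue $\gamma$ with a worse exponent than those of best subset selection. We ask whether another convex penalty can remove this loss. We allow any penalty with a linear or second-order cone description of polynomial size, chosen with full knowledge of the design and tuned by an oracle over polynomially many candidates. For every $\varepsilon>0$ we give a sequence of Gaussian designs, with $p\gg n$ and $\gamma$ polynomially small, on which every such penalized least squares estimator has worst-case $\ell_1$ error at least $\sigma s/(\gamma^{1-\varepsilon}\sqrt n)$ and worst-case prediction error at least $\sigma^2s/(\gamma^{1-\varepsilon}n)$ over $s$-sparse vectors. The Lasso's exponents are therefore optimal in this class. No complexity assumption is used. The same conclusion holds in $\ell_2$ for estimators that select $O(s)$ variables or whose error lies in the usual cone, and we show that the $\ell_2$ statement fails without such a restriction.

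*Key words and phrases:* Lasso; Elastic Net; restricted eigenvalue; extended formulation; lower bound

## 1. Introduction

Penalized least squares is the standard tool for sparse regression with more predictors than observations. The Lasso (Tibshirani (1996)) can lose accuracy when the predictors are strongly correlated, and Zou and Hastie (2005) introduced the Elastic Net partly for this reason. Liu and Jia (n.d.) analyzed the Elastic Net in the framework of Negahban et al. (2009). They found that the ridge term adds curvature, but must be kept so small that the bounds hardly improve. This raises a broader question. Is the ridge term merely the wrong remedy, or is no tractable convex penalty substantially better than the Lasso in the worst case?

We consider the model
$$y=X\beta^*+\sigma\xi,\qquad \xi\sim N(0,I_n),\tag{1.1}$$
where $X\in\mathbb R^{n\times p}$ and $\beta^*$ has at most $s$ nonzero entries. The columns satisfy
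$$\|X_j\|_2\le\sqrt n,\qquad j=1,\dots,p.\tag{1.2}$$
The restricted eigenvalue (RE) condition with constant $\gamma$ is
$$\|X\beta\|_2^2/n\ge\gamma\|\beta\|_2^2\quad\text{whenever }\|\beta_{S^c}\|_1\le3\|\beta_S\|_1\text{ for some }|S|\le s.\tag{1.3}$$
Under these conditions, with high probability, the error $e=\hat\beta-\beta^*$ of a suitably tuned Lasso satisfies
$$\|e\|_2\lesssim\frac\sigma\gamma\sqrt{\frac{s\log p}n},\qquad \|e\|_1\lesssim\frac{\sigma s}\gamma\sqrt{\frac{\log p}n},\qquad \frac{\|Xe\|_2^2}n\lesssim\frac{\sigma^2s\log p}{\gamma n};\tag{1.4}$$
see Bickel, Ritov and Tsybakov (2009). Best subset selection satisfies the third bound with $\gamma$ replaced by $1$ (Raskutti, Wainwright and Yu (2011)). By (1.3), it satisfies the first two with $\gamma$ replaced by $\sqrt\gamma$.

Liu and Jia treat the Lasso, the naive Elastic Net and the Elastic Net together, as minimizers of $\beta^TW\beta-\frac2ny^TX\beta+\lambda\|\beta\|_1$ for different matrices $W\succeq0$. We study the much larger class
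$$\hat\beta\in\operatorname*{argmin}_\beta\Big\{\Phi(\beta)-\frac2ny^TX\beta\Big\},\tag{1.5}$$
which includes penalized least squares,
$$\hat\beta\in\operatorname*{argmin}_\beta\Big\{\frac1n\|y-X\beta\|_2^2+\mathcal P(\beta)\Big\}.\tag{1.6}$$
Here $\Phi$ and $\mathcal P$ are proper convex functions. They may depend on $X$, $s$ and $\sigma$ in any way. We restrict only the size of their description.

**Definition 1.** *A convex set has size at most $N$ if it is an affine image of a set*
$$\{v\in\mathbb R^m:\ L_i(v)\succeq0,\ i=1,\dots,N\},$$
*where each $L_i$ is an affine map into the symmetric $2\times2$ matrices. A function has size at most $N$ if its epigraph does.*

Auxiliary variables and linear equations are free, and the coefficients are arbitrary real numbers. A linear inequality costs one constraint. A Euclidean ball or second-order cone in $\mathbb R^m$ costs at most $m$. Size bounds add when sets are intersected or functions are summed.

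Thus $\beta^TW\beta+\lambda\|\beta\|_1$ has size at most $3p$ for every $W\succeq0$. Weighted and sorted $\ell_1$ norms have polynomial size. So do overlapping group penalties, penalties $\|D\beta\|_1$, and atomic norms, provided the number of groups, rows or atoms is polynomial.

Our main result, Theorem 2, gives Gaussian designs on which a fixed improvement in the exponent of $\gamma$ requires size at least $p^{c\log\log p}$. It applies to the $\ell_1$ error of (1.5) and the prediction error of (1.6). It also applies to the $\ell_2$ error of (1.5) when the estimator is sparse or its error lies in the cone in (1.3).

Earlier unconditional lower bounds for correlated designs concern particular forms of penalty. Bellec (2017) and van de Geer (2018) show that compatibility constants enter the prediction error of the Lasso. Pathak and Ma (2024) show that the Lasso can be polynomially suboptimal in $\ell_2$ under every tuning. The closest results are those of Zhang, Wainwright and Jordan (2017), for coordinate-separable penalties including nonconvex ones, and of Kelner et al. (2021, 2022), for penalties $\|D\beta\|_1$. Celentano and Montanari (2022) study limits of convex penalties in a different setting, with isotropic designs and proportional asymptotics.

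Lower bounds for general polynomial-time methods rest on complexity assumptions; see Zhang, Wainwright and Jordan (2014), Kelner et al. (2024), Buhai, Ding and Tiegel (2024), and Lin, Mirrokni and Woodruff (2026). To our knowledge, Theorem 2 is the first unconditional superpolynomial lower bound on the size of a penalty that attains the best subset rate.

Section 2 proves a lower bound for any design with many nearly orthogonal weak directions. Section 3 constructs such designs and derives the consequences for exact and weak sparsity. Section 4 concludes, and the Appendix contains the proofs.

## 2. General Lower Bounds

The argument has two parts. If an estimator is accurate, then a sublevel set of its penalty contains approximations of all the signals but has little correlation with the noise. On the other hand, a convex set of small size cannot do both.

### 2.1. Convex sets of small size

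We use the factorization theorem of Yannakakis (1991), in the conic form of Gouveia, Parrilo and Thomas (2013). A short proof of the version we need is in the Appendix.

**Lemma 1.** *Let $K\subset\mathbb R^n$ be nonempty and of size at most $N$, and let $\mathcal G=\{w:\sup_{\mu\in K}\langle w,\mu\rangle\le\theta\}$. There are positive semidefinite $2\times2$ matrices $A_i(\mu)$ and $G_i(w)$, with $G_i$ Borel measurable, such that*
$$\theta-\langle w,\mu\rangle=\sum_{i=0}^N\operatorname{tr}\big(A_i(\mu)G_i(w)\big)\qquad\text{for all }\mu\in K,\ w\in\mathcal G.\tag{2.1}$$

**Definition 2.** *A finite family $(h_a)_{a\in\mathcal A}$ of vectors of norm at most one is $(\delta,N)$-spread if, for independent uniform $a,a'\in\mathcal A$,*
$$\mathbb P\big(|\langle h_a,h_{a'}\rangle|>\delta^2\big)\le N^{-20}.$$

**Proposition 1.** *Let $(h_a)\subset\mathbb R^n$ be $(\delta,N)$-spread, with $\delta\le1$ and $N\ge\max\{2,n,1/\delta\}$. Let $K\subset\mathbb R^n$ have size at most $N$, and let $\theta>0$. Suppose that*

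*(a) $\mathbb P\big(\sup_{\mu\in K}\langle\xi,\mu\rangle\le\theta\big)\ge1/N$;*

*(b) for at least a fraction $1/N$ of the indices $a$, some $\mu_a\in K$ satisfies $\|\mu_a\|_2\le\theta$ and $\langle h_a,\mu_a\rangle\ge m$.*

*Then, for a universal constant $C_0$,*
$$m\le C_0\,\delta\,\theta\log N.\tag{2.2}$$

The proof bounds the correlation of each term of (2.1) with a test function. This strategy comes from the theory of extended formulations; see Chan et al. (2016), Fawzi (2021), and Song and Parrilo (2023). Chandrasekaran and Jordan (2013) relate the statistical cost of a convex relaxation to its Gaussian complexity.

### 2.2. Convex estimators

Write $\bar X=X/\sqrt n$. For each $a\in\mathcal A$, let $\Delta_a\in\{-1,0,1\}^p$ have exactly $s$ nonzero entries. We assume that, for some $\gamma>0$ and all $a$,
$$\|\bar X^T\bar X\Delta_a\|_\infty\le2\gamma,\qquad\|\bar X^Th_a\|_\infty\le\sqrt{\gamma/s},\qquad\langle h_a,\bar X\Delta_a\rangle\ge\tfrac14\sqrt{\gamma s}.\tag{2.3}$$
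In words, the columns in the support of $\Delta_a$ nearly cancel. The vector $h_a$ detects what remains, although it is only weakly correlated with each column.

**Theorem 1.** *There is a universal constant $c_0\in(0,1/64]$ with the following property. Assume (1.2) and (2.3). Suppose $(h_a)$ is $(\delta,2N)$-spread, where $\delta^2\ge\gamma/s$ and $N\ge\max\{3,n,p,1/\delta\}$. Put*
$$\Lambda=\log(N|\mathcal A|),\qquad\rho=\frac{c_0}{\delta^2\Lambda^3},$$
*and assume $\rho\ge9\Lambda$. In (1.1), let $\beta^*=\sigma t\Delta_a/\sqrt n$, with $a$ uniform and independent of $\xi$.*

*(a) Let $t=\sqrt{\rho/(\gamma s)}$ and let $\Phi$ have size at most $N$. With probability at least $1-1/N$, every solution of (1.5) satisfies*
$$\|\hat\beta-\beta^*\|_1>\sigma\rho/\sqrt n.$$

*(b) Let $t=(\sqrt n+12\sqrt\rho)/\sqrt{2\gamma s}$ and let $\mathcal P$ have size at most $N$. With probability at least $1-1/N$, every solution of (1.6) satisfies*
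$$\|X(\hat\beta-\beta^*)\|_2^2/n>\sigma^2\rho/n.$$

These bounds nearly match (1.4) when $\delta^2$ is close to $\gamma/s$. It remains to achieve this with $N$ superpolynomial in $p$, on a design whose restricted eigenvalue is of order $\gamma$.

## 3. Optimal Exponents under Sparsity Assumptions

**The design**

Fix $\varepsilon\in(0,1/2)$ and an integer $b$ such that
$$b\ge6/\varepsilon,\qquad \log(2eb)/b\le\varepsilon/8.$$
For a large integer $k$, put
$$d=bk,\qquad p=2^d,\qquad s=2^k,\qquad\gamma=2^kk!/k^k.$$
We have $\gamma/s\ge e^{-k}$, and Stirling's formula gives $e^{-k/3}\le\gamma\le e^{-k/4}$ for large $k$. So $\gamma$ is polynomially small in $p$.

Index the predictors by $z\in\{-1,1\}^d$. Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, where
$$\Sigma_{zz'}=\frac12\Big(\frac{\langle z,z'\rangle}d\Big)^k+\frac\gamma2\,\mathbb I[z=z'].\tag{3.1}$$

The weak directions come from the classical polarization identity. Let $\mathcal A$ be the set of ordered partitions $a=(B_1,\dots,B_k)$ of $\{1,\dots,d\}$ into blocks of size $b$. For each $\omega\in\{-1,1\}^k$, give $\Delta_a$ the entry $\omega_1\cdots\omega_k$ at the index $z=\sum_i\omega_i\mathbf 1_{B_i}$. All other entries of $\Delta_a$ are zero.

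A predictor is specified by $d$ bits, whereas a partition needs about $d\log_2k$ bits. This is the source of the superpolynomial bound. Kelner et al. (2023) also study packings of sparse combinations of predictors, in connection with the choice of a dictionary for the Lasso.

**Lemma 2.** *Let $k\ge k_0(\varepsilon,b)$ and $p^\varepsilon\le n\le p$. With probability at least $1-1/p$, the design satisfies (1.2) and*
$$\frac{\|X\beta\|_2^2}n\ge\frac\gamma2\|\beta\|_2^2-\frac\gamma{64s^2}\|\beta\|_1^2\qquad\text{for all }\beta\in\mathbb R^p,\tag{3.2}$$
*and there are vectors $h_a$ of norm at most one that satisfy (2.3) and*
$$\mathbb P_{a,a'}\big(|\langle h_a,h_{a'}\rangle|>\gamma^{1-\varepsilon/2}/s\big)\le k^{-k/(2b)}.\tag{3.3}$$

**Lower bounds under exact sparsity**

**Theorem 2.** *Let $k\ge k_0(\varepsilon,b)$ and $p^\varepsilon\le n\le p$, and fix any design $X$ for which the conclusions of Lemma 2 hold. Its best RE constant lies between $\gamma/4$ and $2\gamma$. Put*
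$$N=\big\lfloor p^{\,c\log\log p}\big\rfloor,\qquad c=1/(100b^2).$$

*(a) Take any collection of at most $N$ functions $\Phi$, each of size at most $N$. There is an $s$-sparse $\beta^*$ with $\|\beta^*\|_\infty\le\sigma/(\gamma\sqrt n)$ such that, with probability at least $1-1/N$, every solution of (1.5), for every $\Phi$ in the collection, satisfies*
$$\|\hat\beta-\beta^*\|_1\ge\frac{\sigma s}{\gamma^{1-\varepsilon}\sqrt n}.\tag{3.4}$$

*(b) Take any collection of at most $N$ penalties $\mathcal P$, each of size at most $N$. There is an $s$-sparse $\beta^*$ with $\|X\beta^*\|_2^2/n\le4\sigma^2$ such that, with probability at least $1-1/N$, every solution of (1.6), for every $\mathcal P$ in the collection, satisfies*
$$\frac{\|X(\hat\beta-\beta^*)\|_2^2}n\ge\frac{\sigma^2s}{\gamma^{1-\varepsilon}n}.\tag{3.5}$$

**Corollary 1.** *On the event in Theorem 2(a), a solution with $\hat s$ nonzero entries satisfies*
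$$\|\hat\beta-\beta^*\|_2\ge\frac\sigma{\gamma^{1-\varepsilon}}\sqrt{\frac sn}\,\sqrt{\frac s{s+\hat s}}.\tag{3.6}$$
*A solution whose error lies in the cone in (1.3) satisfies the same bound with $\sqrt{s/(s+\hat s)}$ replaced by $1/4$.*

**Remarks:** Up to logarithms and the factor $\gamma^\varepsilon$, the bounds (3.4) and (3.5) match the Lasso's bounds (1.4). They exceed the errors of best subset selection by powers of $p$.

The bounds hold simultaneously over the collection. Hence they cover cross-validation over a polynomial grid, and even selection by an oracle that knows $\beta^*$. Part (a) covers the rescaled Elastic Net and every other choice of $W$ in the formulation of Liu and Jia.

By (3.6), reaching the $\ell_2$ rate of best subset selection requires selecting at least of order $s/(\gamma^{1-2\varepsilon}\log p)$ variables. The next result shows that some restriction of this kind is necessary. When $p\gg n$, a dense vector of small $\ell_2$ norm can absorb the noise. A penalty can then imitate the $\ell_1$ recovery method of Juditsky and Nemirovski (2011).

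**Proposition 2.** *Suppose $X$ satisfies (3.2), $p\ge\max\{2,n^2\}$ and $XX^T\succeq(\gamma p/8)I$. For each $B>0$ there is a penalty of size at most $5p$ with the following property. For every $s$-sparse $\beta^*$ with $\|\beta^*\|_1\le B$, with probability at least $1-1/p-e^{-n/2}$, every solution of (1.6) satisfies*
$$\|\hat\beta-\beta^*\|_2\le C\sigma\sqrt{\frac{s\log p}{\gamma n}},$$
*where $C$ is universal. For the design (3.1) with $p^\varepsilon\le n\le\sqrt p$, the assumptions hold with probability tending to one.*

On these designs, then, a polynomial-size penalty can attain the $\ell_2$ rate of best subset selection, but not while selecting $O(s)$ variables.

**Lower bounds under weak sparsity**

Let $\mathbb B_q(R_q)=\{\beta:\sum_j|\beta_j|^q\le R_q\}$. For such vectors, Liu and Jia obtain $\ell_2$ bounds of order
$$\sqrt{R_q}\,\Big(\frac{\sigma^2\log p}{\kappa_1^2n}\Big)^{\frac12-\frac q4},$$
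where $\kappa_1$ is a curvature constant. For the design (3.1), $\kappa_1$ can be taken of order $\gamma$ (Raskutti, Wainwright and Yu (2010)). The exponent of $\kappa_1$ is also optimal among estimators in our class that select $O(s)$ variables.

**Corollary 2.** *Let $q\in(0,1]$ and $R_q=s\,(\sigma/(\gamma\sqrt n))^q$. The vector $\beta^*$ of Theorem 2(a) belongs to $\mathbb B_q(R_q)$. On the event given there, a solution with $\hat s$ nonzero entries satisfies*
$$\|\hat\beta-\beta^*\|_2\ge\gamma^\varepsilon\sqrt{\frac s{s+\hat s}}\;\sqrt{R_q}\,\Big(\frac{\sigma^2}{\gamma^2n}\Big)^{\frac12-\frac q4}.$$

## 4. Conclusion

The small gain that Liu and Jia found for the Elastic Net reflects a general limitation. For the Gaussian designs (3.1), no penalty with a linear or second-order cone description of polynomial size improves the Lasso's exponent of $\gamma$ in $\ell_1$ error or prediction error. In $\ell_2$, an improvement is possible only by selecting polynomially more variables than the true model contains.

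The result is asymptotic, and $k_0$ is very large. It does not cover nonconvex penalties, large semidefinite constraints, preconditioning of the response, or post-processing of the solution. In particular, it is not a lower bound for all polynomial-time methods: the auxiliary vector $\hat\nu$ in the proof of Proposition 2 attains the best subset rate in $\ell_1$. Whether Theorem 2 extends to semidefinite penalties of polynomial size remains open.

## Appendix: Proofs

**Proof of Lemma 1**

Write $K=T(V)$, with $T$ affine and $V=\{v:L_i(v)\succeq0,\ i\le N\}$. After passing to the affine hull of $V$, we may choose an interior point $v_0$.

Suppose $L_i(v_0)x=0$. The affine function $x^TL_i(v)x$ is nonnegative near $v_0$ and vanishes at $v_0$, so it is identically zero. Therefore $L_i(v)x=0$ near $v_0$, and hence everywhere. We may thus restrict each $L_i$ to the range of $L_i(v_0)$ without changing $V$. Slater's condition then holds.

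For $w\in\mathcal G$, the function $\theta-\langle w,T(v)\rangle$ is nonnegative on $V$. Conic duality gives $g_0\ge0$ and $G_i\succeq0$ with
$$\theta-\langle w,T(v)\rangle=g_0+\sum_{i=1}^N\operatorname{tr}(L_i(v)G_i)\qquad\text{for all }v.$$
The choice of least Euclidean norm is a semialgebraic, hence Borel, function of $w$. For $\mu\in K$, choose $v\in V$ with $T(v)=\mu$ and set $A_i(\mu)=L_i(v)$. Take $A_0=1$ and $G_0=g_0$, and pad with zeros where necessary. ∎

**Proof of Proposition 1**

Scale so that $\theta=1$. Put $\eta=N^{-10}$ and $L=\sqrt{20\log N}\ge2$. Let $a$ be uniform and independent of $\xi$.

*Step 1: two correlation bounds.* For bounded real functions $f$ and $g$,
$$\|\mathbb Ef(a)h_a\|_2\le\delta\,\mathbb E|f|+\eta\|f\|_\infty,\qquad\|\mathbb Eg(\xi)\xi\|_2\le L\,\mathbb E|g|+\eta\|g\|_\infty.\tag{A.1}$$
The first follows from Definition 2, because the square of its left side equals $\mathbb Ef(a)f(a')\langle h_a,h_{a'}\rangle$. For the second, let $v$ be a unit vector and $Z=\langle v,\xi\rangle$. Then
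$$\mathbb EgZ\le L\,\mathbb E|g|+\|g\|_\infty\,\mathbb E(|Z|-L)_+,$$
and $\mathbb E(|Z|-L)_+\le e^{-L^2/2}=\eta$.

*Step 2: one term of the factorization.* Let $T(a,w)=\operatorname{tr}(A(a)G(w))$, where $A$ and $G$ are positive semidefinite $2\times2$ matrices and $T\le H$. We claim that
$$\big|\mathbb E\,T(a,\xi)\langle h_a,\xi\rangle\big|\le2\delta L\,\mathbb ET+16\eta LH.\tag{A.2}$$

Restrict all matrices to the span of the ranges of the $A(a)$, which we may assume is nonzero. Let $\bar A$ maximize the determinant over the convex hull of the $A(a)$. The substitution $A\mapsto UAU^T$, $G\mapsto U^{-T}GU^{-1}$ preserves $T$. So we may assume that $\bar A=I$ and, after a further rotation, that $\mathbb EA$ is diagonal.

First-order optimality of $\bar A$ gives $\operatorname{tr}A(a)\le2$. Also $\operatorname{tr}G(w)=\operatorname{tr}(\bar AG(w))\le H$. Thus the entries of $A$ and $G$ are bounded by $2$ and $H$, respectively. By Cauchy–Schwarz,
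$$\sum_{i,j}\mathbb E|A_{ij}|\,\mathbb E|G_{ij}|\le\Big(\sum_i\sqrt{\mathbb EA_{ii}\,\mathbb EG_{ii}}\Big)^2\le2\sum_i\mathbb EA_{ii}\,\mathbb EG_{ii}=2\,\mathbb ET.$$
By independence and (A.1), the left side of (A.2) is at most
$$\sum_{i,j}(\delta\,\mathbb E|A_{ij}|+2\eta)(L\,\mathbb E|G_{ij}|+\eta H).$$
Expanding this sum proves (A.2).

*Step 3: summing the terms.* Let $\mathcal A'$ be the set of indices in (b). Let $\mathcal G'$ be the set of $w$ with $\sup_{\mu\in K}\langle w,\mu\rangle\le1$ and $\|w\|_2\le2N$. Markov's inequality and (a) give $\mathbb P(\xi\in\mathcal G')\ge1/(2N)$.

Define $S(a,w)=1-\langle w,\mu_a\rangle$ on $\mathcal A'\times\mathcal G'$, and $S=0$ elsewhere. Then $0\le S\le3N$. By Lemma 1, $S$ is a sum of $N+1$ terms of the kind in Step 2, each with $H=3N$.

Let $\mathbb E'$ denote expectation conditional on $\mathcal A'\times\mathcal G'$. This event has probability at least $1/(2N^2)$, and $a$ and $\xi$ remain independent given it. Summing (A.2) gives
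$$|\mathbb E'S\langle h_a,\xi\rangle|\le2\delta L\,\mathbb E'S+192N^4\eta L.$$
By (A.1), $\|\mathbb E'h_a\|_2\le2\delta$ and $\|\mathbb E'\xi\|_2\le2L$. In particular $\mathbb E'S\le3L$. Since $N^4\eta\le\delta$,
$$|\mathbb E'S\langle h_a,\xi\rangle|\le6\delta L^2+192\delta L.\tag{A.3}$$

*Step 4: direct evaluation.* With $Q=\mathbb E'\xi\xi^T-I$,
$$\mathbb E'S\langle h_a,\xi\rangle=\langle\mathbb E'h_a,\mathbb E'\xi\rangle-\mathbb E'\langle\mu_a,h_a\rangle-\mathbb E'\langle\mu_a,Qh_a\rangle.\tag{A.4}$$
For symmetric $U$ with $\|U\|_F=1$, the variable $Y=\xi^TU\xi-\operatorname{tr}U$ satisfies $\mathbb Ee^{Y/4}\le e$. Jensen's inequality gives $\mathbb E'Y\le4\log(2eN)\le L^2$. Hence $\|Q\|_F\le L^2$.

Definition 2 gives $\|\mathbb E'h_ah_a^T\|_F^2\le\delta^4+N^2\eta^2\le2\delta^4$. Therefore
$$\mathbb E'\|Qh_a\|_2^2\le\|Q\|_F^2\,\|\mathbb E'h_ah_a^T\|_F\le2L^4\delta^2.$$
Since $\|\mu_a\|_2\le1$, combining (A.3) and (A.4) yields
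$$m\le\mathbb E'\langle\mu_a,h_a\rangle\le4\delta L+2\delta L^2+6\delta L^2+192\delta L\le C_0\delta\log N.\qquad∎$$

**Proof of Theorem 1**

Replace $(X,y,\beta)$ by $(X/\sqrt n,\ y/\sigma,\ \sqrt n\beta/\sigma)$ and rescale the objective. Sizes are unchanged. The columns of $X$ now have norm at most one, and $y=tX\Delta_a+\xi$. The two objectives become
$$F(\beta)-\langle y,X\beta\rangle\ \text{ in part (a)},\qquad\tfrac12\|y-X\beta\|_2^2+F(\beta)\ \text{ in part (b)},$$
where $F$ has size at most $N$. By (2.3), $\|X\Delta_a\|_2^2\le2\gamma s$.

Call a solution *accurate* if $\|\hat\beta-t\Delta_a\|_1\le\rho$ in part (a), or $\|X(\hat\beta-t\Delta_a)\|_2^2\le\rho$ in part (b). Suppose, for a contradiction, that an accurate solution exists with probability greater than $1/N$.

Put $\lambda=3\sqrt\Lambda$, so that $1\le\lambda\le\sqrt\rho$. Let $\mathcal E$ be the event that $\|\xi\|_2\le\sqrt n+\lambda$ and that $|\langle\xi,v\rangle|\le\lambda\|v\|_2$ for every column $v$ of $X$ and every $v=X\Delta_{a'}$. Then
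$$\mathbb P(\mathcal E^c)\le(1+p+|\mathcal A|)e^{-\lambda^2/2}\le1/(2N).$$

Call $(a,\xi)$ *successful* if $\mathcal E$ holds and an accurate solution exists. Such pairs have probability at least $1/(2N)$. Consequently:

- for some $a_0$, the pair $(a_0,\xi)$ is successful with probability at least $1/(2N)$;
- the set $\mathcal A'$ of indices that occur in some successful pair has proportion at least $1/(2N)$.

To an accurate solution $\hat\beta$ of a successful pair, attach $w=y$ in part (a) and $w=y-X\hat\beta$ in part (b). In both cases,
$$\hat\beta\ \text{ minimizes }\ F(\beta)-\langle w,X\beta\rangle.\tag{A.5}$$
In part (b), this is the first-order optimality condition. Below we find a number $D$ such that
$$|\langle w,X\hat\beta'\rangle|\le D\tag{A.6}$$
whenever $w$ and $\hat\beta'$ come from successful pairs, equal or not.

For each $a\in\mathcal A'$, fix one successful pair, with accurate solution $\beta_a$ and attached vector $w_a$. Let $a_*$ maximize $F(\beta_a)$, and put
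$$\mathcal C=\{\beta:F(\beta)\le F(\beta_{a_*})\},\qquad\mu_a=X\beta_a.$$
The set $\mathcal C$ has size at most $N$ and contains every $\beta_a$. Let $(w,\hat\beta)$ come from any successful pair, and let $\beta\in\mathcal C$. Applying (A.5) twice gives
$$\begin{aligned}\langle w,X\beta\rangle&\le\langle w,X\hat\beta\rangle+F(\beta_{a_*})-F(\hat\beta)\\&\le\langle w,X\hat\beta\rangle+\langle w_{a_*},X(\beta_{a_*}-\hat\beta)\rangle\le3D.\end{aligned}\tag{A.7}$$

*Part (a).* Here $\rho=t^2\gamma s$ and $\gamma t\le\delta\sqrt\rho\le1/8$, so $\rho\le ts/8$. If $\|\hat\beta'-t\Delta_{a'}\|_1\le\rho$, then (2.3) and $\mathcal E$ give
$$|\langle tX\Delta_a,X\hat\beta'\rangle|\le2\gamma t(ts+\rho)\le3\rho,\qquad|\langle\xi,X\hat\beta'\rangle|\le\lambda(\sqrt{2\rho}+\rho)\le3\lambda\rho.$$
So (A.6) holds with $D=6\lambda\rho$. The set
$$K=X\mathcal C\cap\{\mu:\langle tX\Delta_{a_0},\mu\rangle\ge-3\rho\}$$
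has size at most $N+1$ and contains every $\mu_a$. If $(a_0,\xi)$ is successful, (A.7) gives
$$\sup_{\mu\in K}\langle\xi,\mu\rangle\le3D+3\rho\le\theta:=21\lambda\rho.$$
Moreover $\|\mu_a\|_2\le\sqrt{2\rho}+\rho\le\theta$, and by (2.3),
$$\langle h_a,\mu_a\rangle\ge\tfrac14t\sqrt{\gamma s}-\rho\sqrt{\gamma/s}\ge\tfrac18\sqrt\rho.$$
Apply Proposition 1 with $2N$ in place of $N$. Since $\log(2N)\le2\Lambda$, we obtain
$$1\le1008\,C_0\,\delta\sqrt\rho\,\Lambda^{3/2}=1008\,C_0\sqrt{c_0}.$$
This is false when $c_0$ is small enough.

*Part (b).* Put $T=\sqrt n+12\sqrt\rho$. Then $\|tX\Delta_a\|_2\le T$, and $\|\xi\|_2\le T$ on $\mathcal E$. On that event, every accurate $\hat\beta'$ satisfies
$$\|X\hat\beta'\|_2\le2T,\qquad|\langle\xi,X\hat\beta'\rangle|\le\lambda T+T\sqrt\rho\le2T\sqrt\rho.$$
Since $\|w-\xi\|_2\le\sqrt\rho$, (A.6) holds with $D=4T\sqrt\rho$.

The set $K=X\mathcal C\cap\{\mu:\|\mu\|_2\le2T\}$ has size at most $N+n\le2N$ and contains every $\mu_a$. If $(a_0,\xi)$ is successful, (A.7) gives
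$$\sup_{\mu\in K}\langle\xi,\mu\rangle\le3D+2T\sqrt\rho=\theta:=14T\sqrt\rho.$$
Also $\|\mu_a\|_2\le\theta$ and $\langle h_a,\mu_a\rangle\ge T/(4\sqrt2)-\sqrt\rho\ge T/12$. Proposition 1 now gives
$$1\le336\,C_0\,\delta\sqrt\rho\,\Lambda\le336\,C_0\sqrt{c_0},$$
which is again false. ∎

**Proof of Lemma 2**

*Step 1: polarization.* Let $\phi_z=(z/\sqrt d)^{\otimes k}$. These are unit vectors with $\langle\phi_z,\phi_{z'}\rangle=(\langle z,z'\rangle/d)^k$. For $a=(B_1,\dots,B_k)$, the vectors $f_i=\mathbf 1_{B_i}/\sqrt b$ are orthonormal. Hence
$$u_a=\frac1{\sqrt{k!}}\sum_{\pi}f_{\pi(1)}\otimes\cdots\otimes f_{\pi(k)},$$
where $\pi$ ranges over permutations, is a unit vector. We have
$$\sum_z(\Delta_a)_z\phi_z=k^{-k/2}\sum_\omega\omega_1\cdots\omega_k\Big(\sum_i\omega_if_i\Big)^{\otimes k}=\sqrt{\gamma s}\;u_a.\tag{A.8}$$
Indeed, a term survives the sum over $\omega$ only if every $f_i$ occurs an odd number of times, and hence exactly once. Since $|\langle f_i,z\rangle|\le\sqrt b$, we also have
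$$|\langle u_a,\phi_z\rangle|=\sqrt{k!}\,\prod_i\frac{|\langle f_i,z\rangle|}{\sqrt d}\le\sqrt{k!/k^k}=\sqrt{\gamma/s}.\tag{A.9}$$

*Step 2: overlaps.* For partitions $a,a'$, let $M_{ij}=|B_i\cap B'_j|$. Then $\langle u_a,u_{a'}\rangle=b^{-k}\operatorname{per}M$, where $\operatorname{per}$ is the permanent. Put $J=\sum_{i,j}(M_{ij}-1)_+$.

Since $x\le2^{x-1}$ for positive integers $x$, $\operatorname{per}M$ is at most $2^J$ times the permanent of the matrix $(\mathbb I[M_{ij}>0])$. By the theorem of Brègman (1973), a zero-one matrix with positive row sums $r_i$ has permanent at most $\prod_i(r_i!)^{1/r_i}$. Here $r_i\le b$, and $b!\le eb(b/e)^b$. So when $J\le k/b$,
$$0\le\langle u_a,u_{a'}\rangle\le2^{k/b}\,b^{-k}(b!)^{k/b}\le(2eb)^{k/b}e^{-k}\le\gamma^{1-\varepsilon/2}/s.\tag{A.10}$$
The last step uses $(2eb)^{k/b}\le e^{\varepsilon k/8}\le\gamma^{-\varepsilon/2}$ and $e^{-k}\le\gamma/s$.

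To bound $\mathbb P(J>k/b)$, fix $a'$ and first give the $d$ points independent uniform labels in $\{1,\dots,k\}$. Then $J$ counts the points whose label repeats an earlier label in the same block of $a'$. Given the earlier labels, each point does so with probability at most $b/k$. A union bound over sets of points gives $\mathbb P(J>k/b)\le2^d(b/k)^{k/b}$.

A uniform $a$ is obtained by conditioning on every label being used $b$ times. That event has probability $d!/((b!)^kk^d)\ge e^{-d}$. Hence, for uniform $a$ and large $k$,
$$\mathbb P(J>k/b)\le(2e)^{bk}(b/k)^{k/b}\le k^{-k/(2b)}.\tag{A.11}$$

*Step 3: sampling the design.* With $e_z$ the coordinate vectors of $\mathbb R^p$, put
$$v_z=\frac{(\phi_z,\sqrt\gamma\,e_z)}{\sqrt2},\qquad g_a=\frac{(u_a,0)}{\sqrt2},\qquad m_a=\sum_z(\Delta_a)_zv_z.$$
The $v_z$ have Gram matrix $\Sigma$. So we may realize $X$ with columns $Gv_z$, where $G$ is a standard Gaussian matrix with $n$ rows. Set $h_a=Gg_a/\sqrt n$. From (A.8) and (A.9),
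$$\|m_a\|_2^2=\gamma s,\quad|\langle v_z,m_a\rangle|\le\gamma,\quad|\langle v_z,g_a\rangle|\le\tfrac12\sqrt{\gamma/s},\quad\langle g_a,m_a\rangle=\tfrac12\sqrt{\gamma s}.\tag{A.12}$$

Let $\zeta=\gamma/(64s^2)$. For fixed $v,v'$, chi-square tail bounds show that
$$\big|\langle Gv,Gv'\rangle/n-\langle v,v'\rangle\big|\le\zeta\|v\|_2\|v'\|_2\tag{A.13}$$
except with probability $4e^{-n\zeta^2/8}$. We have $n\ge p^\varepsilon\ge e^{4k}$ and $\zeta\ge(2e)^{-k}/64$, so $n\zeta^2\ge e^{0.6k}/4096$. There are at most $3k^d$ vectors $v_z,g_a,m_a$. For large $k$, (A.13) therefore holds for all pairs of them with probability at least $1-1/p$.

On this event, (1.2) and $\|h_a\|_2\le1$ follow from $\|v_z\|_2^2=(1+\gamma)/2$ and $\|g_a\|_2^2=1/2$. Condition (2.3) follows from (A.12), and (3.3) follows from (A.10) and (A.11). Finally, $\Sigma\succeq(\gamma/2)I$, and every entry of $X^TX/n-\Sigma$ has absolute value at most $\zeta$. This gives (3.2). ∎

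**Proof of Theorem 2**

A vector in the cone in (1.3) satisfies $\|\beta\|_1^2\le16s\|\beta\|_2^2$, so (3.2) gives the RE condition with constant $\gamma/4$. The vector $\Delta_a$ shows that the best constant is at most $2\gamma$.

We apply Theorem 1 with $N^2$ in place of $N$ and with $\delta^2=\gamma^{1-\varepsilon/2}/s$. For large $k$,
$$\max\{3,n,p,1/\delta\}\le N\le k^{k/(100b)}.$$
Thus (3.3) shows that $(h_a)$ is $(\delta,2N^2)$-spread. Also $\Lambda=O(k\log k)$, whereas $\gamma^{-\varepsilon/2}\ge e^{\varepsilon k/8}$. Consequently, for large $k$,
$$9\Lambda\le s/\gamma^{1-\varepsilon}\le\rho\le s/\gamma\le e^k.$$

For each member of the collection, Theorem 1 gives the stated bound except with probability $N^{-2}$ over $(a,\xi)$. A union bound makes the total exceptional probability at most $1/N$. Hence some fixed $a$ has exceptional probability at most $1/N$ over $\xi$.

In part (a), $t\le1/\gamma$, which gives the bound on $\|\beta^*\|_\infty$. In part (b),
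$$\|X\beta^*\|_2^2\le\sigma^2(\sqrt n+12\sqrt\rho)^2\le4\sigma^2n,$$
because $\rho\le e^k$ and $n\ge e^{4k}$. ∎

**Proof of Corollaries 1 and 2**

The error $e$ has at most $s+\hat s$ nonzero entries, so $\|e\|_1\le\sqrt{s+\hat s}\,\|e\|_2$. In the cone, $\|e\|_1\le4\sqrt s\,\|e\|_2$. Corollary 1 now follows from (3.4).

For Corollary 2, the bound on $\|\beta^*\|_\infty$ gives $\beta^*\in\mathbb B_q(R_q)$. Substituting the value of $R_q$ turns the claimed inequality into (3.6). ∎

**Proof of Proposition 2**

Use the normalization in the proof of Theorem 1, and rescale $B$ accordingly. By (3.2),
$$|\beta_j|\le\sqrt{2/\gamma}\,\|X\beta\|_2+\|\beta\|_1/(4s).$$
A linear functional dominated by a sum of two seminorms is a sum of functionals dominated by each. So there is a matrix $Z$ whose columns satisfy
$$\|Z_j\|_2\le\sqrt{2/\gamma},\qquad\|X^TZ_j-e_j\|_\infty\le1/(4s).$$
Put $\tau=\sqrt{8\log p/\gamma}$ and $X^+=X^T(XX^T)^{-1}$. Define
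$$F(\beta)=\frac1{2B}\min\big\{\|\nu\|_1:\ \beta=\nu+X^+w,\ \|Z^Tw\|_\infty\le\tau,\ \|w\|_2\le2\sqrt n\big\}.$$
This function has size at most $4p+n\le5p$.

With probability at least $1-1/p-e^{-n/2}$, the vector $w=\xi$ meets both constraints. The objective $\frac12\|y-X\beta\|_2^2+F(\beta)$ is then at most $\|\beta^*\|_1/(2B)\le1/2$ at $\beta^*+X^+\xi$. Hence any solution, written optimally as $\hat\beta=\hat\nu+X^+\hat w$, satisfies
$$\|\hat\nu\|_1\le\|\beta^*\|_1,\qquad\|y-X\hat\nu-\hat w\|_2\le1.$$

Let $u=\hat\nu-\beta^*$. The first inequality gives $\|u\|_1\le2s\|u\|_\infty$. The second gives $\|Z^TXu\|_\infty\le3\tau$, and therefore
$$\|u\|_\infty\le3\tau+\|u\|_1/(4s).$$
It follows that $\|u\|_\infty\le6\tau$, $\|u\|_1\le12s\tau$ and $\|u\|_2\le\sqrt{72s}\,\tau$.

In the present normalization $XX^T\succeq\frac{\gamma p}{8n}I$, so
$$\|X^+\hat w\|_2^2\le32n^2/(\gamma p)\le32/\gamma.$$
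Adding the bounds on $\|u\|_2$ and $\|X^+\hat w\|_2$ and undoing the normalization proves the error bound.

For the design (3.1), write $X=G\Sigma^{1/2}$ with $G$ a standard Gaussian $n\times p$ matrix. Then $XX^T\succeq(\gamma/2)GG^T$. The smallest singular value of $G$ is at least $\sqrt p-\sqrt n-x$, except with probability $e^{-x^2/2}$ (Davidson and Szarek (2001)). Taking $x=\sqrt p/4$ and using Lemma 2 proves the last assertion. ∎

## References

Bellec, P. C. (2017). Optimistic lower bounds for convex regularized least-squares. arXiv:1703.01332.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705-1732.

Brègman, L. M. (1973). Some properties of nonnegative matrices and their permanents. *Soviet Math. Dokl.* **14**, 945-949.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

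Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50**, 170-196.

Chan, S. O., Lee, J. R., Raghavendra, P. and Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *J. ACM* **63**, Article 34.

Chandrasekaran, V. and Jordan, M. I. (2013). Computational and statistical tradeoffs via convex relaxation. *Proc. Natl. Acad. Sci. USA* **110**, E1181-E1190.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, 317-366.

Fawzi, H. (2021). On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.* **46**, 1479-1489.

Gouveia, J., Parrilo, P. A. and Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. *Math. Oper. Res.* **38**, 248-264.

Juditsky, A. and Nemirovski, A. (2011). Accuracy guarantees for $\ell_1$-recovery. *IEEE Trans. Inform. Theory* **57**, 7818-7839.

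Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2022). Distributional hardness against preconditioned Lasso via erasure-robust designs. arXiv:2203.02824.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Liu, H. and Jia, J. (n.d.). On $\ell_2$ error bounds of the Elastic Net when $p\gg n$. Manuscript, Peking University.

Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2009). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Advances in Neural Information Processing Systems* **22**, 1348-1356.

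Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* **11**, 2241-2259.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* **57**, 6976-6994.

Song, D. and Parrilo, P. A. (2023). On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. *Math. Program.* **198**, 733-785.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Statist. Soc. B* **58**, 267-288.

van de Geer, S. (2018). On tight bounds for the Lasso. arXiv:1804.00989.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43**, 441-466.

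Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* **11**, 752-799.

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. R. Statist. Soc. B* **67**, 301-320.
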